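\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Kalman-Bucy-Koopman Filter from One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the exact representation theorem behind
Vaidya's Kalman-Bucy-Koopman (KBK) filter. Suppose that the Koopman
eigenfunctions form a diffeomorphism of $\mR^n$ onto itself, that the output
map lies in their span, and that the estimation cost is weighted in these
coordinates. The theorem states that the minimum-energy value function is
quadratic in the eigenfunctions, with coefficients governed by Riccati-type
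equations. We write the cost as a squared norm and integrate by parts once.
The resulting identity yields existence of the Riccati solution on the whole
horizon, its positive definiteness, and optimality. Beyond calculus and linear
algebra, the proof needs only the solvability of a linear differential
equation. A scalar example shows that surjectivity of the eigenfunction map
cannot be dropped.
\end{abstract}

\section{Introduction}

Minimum-energy estimation explains a measurement record by the state
trajectory that requires the smallest disturbances \cite{mortensen}. For
linear systems it reproduces the Kalman--Bucy filter \cite{kalmanbucy}. For
nonlinear systems it leads to a Hamilton--Jacobi (HJ) equation that can rarely
be solved in closed form. Koopman eigenfunctions supply coordinates in which a
nonlinear flow is linear, and they were used for observer design in
\cite{surana}. Vaidya \cite{vaidya} combined the two ideas in the
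Kalman-Bucy-Koopman (KBK) filter. The first main result of that paper
\cite[Theorem~2]{vaidya} states that the value function is exactly quadratic
in the eigenfunctions when the output map lies in their span. That theorem is
our subject. We do not treat the approximation results of \cite{vaidya}.

The proof in \cite{vaidya} substitutes a quadratic expression into the HJ
equation and matches coefficients. This identifies the differential equations
for the coefficients. To reach the theorem, one must also know that these
equations have a solution up to the final time with a positive definite
leading coefficient, that the value function solves the HJ equation, and that
the HJ solution is unique in a class containing both functions. The second
fact is quoted in \cite{vaidya}, and the other two are not addressed.
Uniqueness needs care because the Hamiltonian and the data grow quadratically
\cite{dalioley}. Section~\ref{sec:example} gives a system for which the
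substitution is valid but does not produce the value function.

The shortest complete route known to us changes coordinates and then follows
the linear least-squares theory. Willems \cite{willems} verifies optimality by
completing a square built from the Riccati solution. Sontag
\cite[Sec.~8.3]{sontag} reverses time and reduces the problem to
linear-quadratic tracking. The closest work is the recent streamlined version
of that reduction by Bamieh \cite{bamieh}. It appends a constant state,
invokes the linear-quadratic regulator theorem, and refers to the theory of
Riccati equations for existence and positivity. Each of these routes has two
separate parts: an analysis of a nonlinear matrix differential equation, and
an optimality argument that rests on it.

The key observation here is that one identity does the work of both parts.
After a constant state is appended and a constant is added to the cost, the
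cost is the square of a norm on paths. Integration by parts shows that the
inner product of an extremal with any path depends only on the endpoint of
that path. Pairing extremals with each other then gives the positive definite
Riccati solution, by way of a Gram matrix. Pairing an extremal with a
competing path gives optimality, by Pythagoras' theorem.

The individual devices are known. The constant state is used as in
\cite{bamieh}. Writing a Riccati solution as a quotient $YX^{-1}$ of solutions
of a linear Hamiltonian system is Radon's lemma, and the use of $X^\top Y$ to
keep $X$ invertible is classical \cite{reid}; see \cite{lawsonlim} for a
related existence proof. Linear-quadratic costs are treated as norms with a
reproducing property in \cite{aubin}. No result from these works is assumed
below.

The contribution of this paper is to arrange these devices into a complete
proof that needs no dynamic programming, viscosity solutions, regulator
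theorem, or a priori bounds and continuation for the Riccati equation. As in
\cite{vaidya}, the eigenfunctions are taken to be a global change of
coordinates whose span contains the output map. We also state what remains
true when their Jacobian is invertible but they are not a bijection of
$\mR^n$.

\section{Preliminaries and Notations}

\noindent{\bf Notations}: $D\Phi$ is the Jacobian of $\Phi$, gradients are row
vectors, and $|v|_S^2=v^\top Sv$. Differential equations in time are
understood for absolutely continuous functions and hold almost everywhere. We
use the standard fact that a linear differential equation with integrable
coefficients on $[0,T]$ has a solution on all of $[0,T]$ for any initial value.

\subsection{Koopman Eigenfunction Coordinates}

Consider the system
\begin{align}
\dot x=f(x)+u,\qquad y=h(x)+v,
\end{align}
with state $x\in\mR^n$, output $y\in\mR^p$, and disturbances $u$ and $v$.

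\begin{assumption}\label{as:eig}
The map $\Phi:\mR^n\to\mR^n$ is $\mathcal C^1$, its Jacobian is everywhere
invertible, and $D\Phi(x)f(x)=\Lambda\Phi(x)$ for a real matrix $\Lambda$.
\end{assumption}

\begin{assumption}\label{as:span}
$h=C\Phi$ for some $C\in\mR^{p\times n}$.
\end{assumption}

\begin{assumption}\label{as:onto}
$\Phi$ is a bijection of $\mR^n$ onto $\mR^n$.
\end{assumption}

Assumptions \ref{as:eig} and \ref{as:onto} make precise the requirement in
\cite{vaidya} that the eigenfunctions be defined on $\mR^n$ and form a change
of coordinates. Hyperbolicity of the equilibrium and the Jordan form of
$\Lambda$, also assumed there, will not be needed.

\subsection{Minimum-Energy Estimation}

Fix symmetric positive definite matrices $\Sigma,R,Q$, a prior estimate
$\mu\in\mR^n$, and a record $y\in L^2([0,T];\mR^p)$. Set
\[
m=\Phi(\mu),\qquad R_1(x)=D\Phi(x)^\top R^{-1}D\Phi(x).
\]
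A path $\gamma:[0,t]\to\mR^n$ is \emph{admissible} if it is absolutely
continuous and $u=\dot\gamma-f(\gamma)$ is square integrable. Its cost is
\begin{align}
\cJ_t[\gamma]={}&\tfrac12|\Phi(\gamma(0))-m|^2_{\Sigma^{-1}}\nonumber\\
&+\tfrac12\int_0^t\Big(|u|^2_{R_1(\gamma)}
+|y-h(\gamma)|^2_{Q^{-1}}\Big)d\tau .\label{cost}
\end{align}
The value function $\cV(x,t)$ is the infimum of $\cJ_t[\gamma]$ over
admissible paths with $\gamma(t)=x$. The associated HJ equation is
\begin{align}
\partial_tV+\nabla Vf+\tfrac12\nabla VR_1^{-1}\nabla V^\top
-\tfrac12|y-h|^2_{Q^{-1}}=0,\label{HJ}
\end{align}
with $V(x,0)=\tfrac12|\Phi(x)-m|^2_{\Sigma^{-1}}$.

\begin{remark}
The cost printed in \cite[Eq.~(31)]{vaidya} weights $u$ by $R_1^{-1}$. This is
a misprint for $R_1$. The Hamiltonian and the Riccati equation of that paper
both correspond to \eqref{cost}, as does its original cost when $\Phi(x)=x$.
\end{remark}

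\section{Kalman-Bucy-Koopman Filter via Orthogonal Projection}

The following theorem contains \cite[Theorem~2]{vaidya}.

\begin{theorem}\label{thm}
Under Assumptions \ref{as:eig} and \ref{as:span}, the equations
\begin{align}
&\dot P+\Lambda^\top P+P\Lambda+PRP-C^\top Q^{-1}C=0,\nonumber\\
&\dot s+\Lambda^\top s+PRs+C^\top Q^{-1}y=0,\label{odes}\\
&\dot r+\tfrac12s^\top Rs-\tfrac12y^\top Q^{-1}y=0,\nonumber
\end{align}
with $P(0)=\Sigma^{-1}$, $s(0)=-\Sigma^{-1}m$ and
$r(0)=\tfrac12m^\top\Sigma^{-1}m$, have a solution on $[0,T]$ with $P(t)$
symmetric positive definite. The function
\begin{align}
\cV_\Phi(x,t)=\tfrac12\Phi(x)^\top P(t)\Phi(x)+s(t)^\top\Phi(x)+r(t)
\end{align}
solves \eqref{HJ} with its initial condition, and $\cV\ge\cV_\Phi$.

If Assumption \ref{as:onto} also holds, then $\cV=\cV_\Phi$ on
$\mR^n\times[0,T]$, and the infimum defining $\cV(x,t)$ is attained by exactly
one path.
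\end{theorem}

\begin{proof}
\emph{Step 1: The cost is a squared norm.}
Define the $(n+1)\times(n+1)$ matrices $A=\diag(\Lambda,0)$,
$G=\diag(R,0)$, and
\begin{align*}
W(\tau)&=[\,C,\,-y(\tau)\,]^\top Q^{-1}[\,C,\,-y(\tau)\,],\\
M_0&=[\,I,\,-m\,]^\top\Sigma^{-1}[\,I,\,-m\,]+\diag(0_{n\times n},1).
\end{align*}
Then $G$ and $W$ are positive semidefinite, $W$ is integrable, and $M_0$ is
positive definite. For $t\in[0,T]$, let $\cE_t$ be the vector space of paths
$\eta:[0,t]\to\mR^{n+1}$ with $\dot\eta=A\eta+Gq_\eta$ for some
$q_\eta\in L^2$. Put
\[
\langle\zeta,\eta\rangle=\zeta(0)^\top M_0\eta(0)
+\int_0^t\big(q_\zeta^\top Gq_\eta+\zeta^\top W\eta\big)d\tau .
\]
This is well defined because it depends on $q_\zeta,q_\eta$ only through
$Gq_\zeta,Gq_\eta$. It is an inner product, since $\|\eta\|=0$ forces
$\eta(0)=0$ and $\dot\eta=A\eta$.

By Assumption \ref{as:eig}, the \emph{lift} $\xi=(\Phi(\gamma),1)$ of an
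admissible path lies in $\cE_t$, with $q_\xi=(R^{-1}D\Phi(\gamma)u,0)$. By
Assumption \ref{as:span},
\begin{align}
\|\xi\|^2=2\cJ_t[\gamma]+1.\label{norm}
\end{align}

\emph{Step 2: Integration by parts.}
Let the square matrices $X,Y$ solve on $[0,T]$ the linear system
\begin{align*}
\dot X&=AX+GY,&X(0)&=I,\\
\dot Y&=WX-A^\top Y,&Y(0)&=M_0 .
\end{align*}
For $a\in\mR^{n+1}$ the path $Xa$ lies in $\cE_t$, with $q_{Xa}=Ya$. For any
$\eta\in\cE_t$ the product rule gives
$\frac{d}{d\tau}(Y^\top\eta)=Y^\top Gq_\eta+X^\top W\eta$. Integrating over
$[0,t]$,
\begin{align}
\boxed{\;\langle Xa,\eta\rangle=a^\top Y(t)^\top\eta(t).\;}\label{key}
\end{align}

\emph{Step 3: The Riccati solution.}
Taking $\eta=Xb$ in \eqref{key} shows that $Y(t)^\top X(t)$ is the Gram matrix
in $\cE_t$ of the columns of $X$. These paths are linearly independent because
$X(0)=I$, so the Gram matrix is symmetric positive definite. Hence $X(t)$ is
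invertible for every $t\in[0,T]$, and
\[
M:=YX^{-1}=X^{-\top}(X^\top Y)X^{-1}
\]
is symmetric positive definite. We have $M(0)=M_0$, and the formula
$\dot M=(\dot Y-M\dot X)X^{-1}$ gives
\begin{align}
\dot M+A^\top M+MA+MGM-W=0.\label{ric}
\end{align}
Define $P,s,r$ by
\[
M=\begin{pmatrix}P&s\\ s^\top&2r+1\end{pmatrix}.
\]
Then $P$ is positive definite, the blocks of \eqref{ric} are \eqref{odes}, and
the blocks of $M_0$ are the stated initial values. With $\xi_x=(\Phi(x),1)$,
\begin{align}
\xi_x^\top M(t)\xi_x=2\cV_\Phi(x,t)+1.\label{quad}
\end{align}
Since $\nabla\cV_\Phi=(P\Phi+s)^\top D\Phi$, multiplying \eqref{ric} by
$\tfrac12\xi_x^\top$ on the left and $\xi_x$ on the right gives \eqref{HJ} for
$\cV_\Phi$. Its initial condition is \eqref{quad} at $t=0$.

\emph{Step 4: Optimality.}
Fix $(x,t)$, and put $a=X(t)^{-1}\xi_x$ and $\xi^\star=Xa$, so that
$\xi^\star(t)=\xi_x$. Let $\xi$ be the lift of an admissible path $\gamma$
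ending at $x$. By \eqref{key},
\[
\|\xi^\star\|^2=\xi_x^\top M(t)\xi_x,\qquad
\langle\xi^\star,\xi-\xi^\star\rangle=0 .
\]
Pythagoras' theorem, with \eqref{norm} and \eqref{quad}, now gives
\begin{align}
\cJ_t[\gamma]=\cV_\Phi(x,t)+\tfrac12\|\xi-\xi^\star\|^2.\label{pyth}
\end{align}
Thus $\cV\ge\cV_\Phi$. The last rows of $A$ and $G$ vanish, so the last
component of $\xi^\star$ is constant and $\xi^\star=(z^\star,1)$ with
$z^\star$ of class $\mathcal C^1$. Under Assumption \ref{as:onto}, the path
$\gamma^\star=\Phi^{-1}\circ z^\star$ is $\mathcal C^1$, hence admissible. It
ends at $x$ and is the only path whose lift is $\xi^\star$. By \eqref{pyth} it
is the unique minimizer, and its cost is $\cV_\Phi(x,t)$.
\end{proof}

\begin{remark}
The solution of \eqref{odes} is unique, because the equations are polynomial
in $(P,s,r)$ with an additive integrable forcing. If $y$ is continuous, then
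$M$ is $\mathcal C^1$, and \eqref{odes} and \eqref{HJ} hold classically.
\end{remark}

\subsection{Dynamics of the Estimate}

Let Assumptions \ref{as:eig}--\ref{as:onto} hold. Since $P$ is positive
definite, $\cV(\cdot,t)$ has the unique minimizer $\hat x=\Phi^{-1}(\hat z)$,
where $P\hat z+s=0$. Differentiating this relation and using \eqref{odes},
\[
P\dot{\hat z}=P\Lambda\hat z+C^\top Q^{-1}(y-C\hat z).
\]
Multiplying by $D\Phi(\hat x)^{-1}P^{-1}$ gives the KBK filter
\[
\dot{\hat x}=f(\hat x)+\Pi^{-1}Dh(\hat x)^\top Q^{-1}\big(y-h(\hat x)\big),
\quad\hat x(0)=\mu,
\]
where $\Pi=D\Phi(\hat x)^\top P\,D\Phi(\hat x)$ is positive definite. When
$\Phi$ is $\mathcal C^2$, the matrix $\Pi$ is the Hessian of $\cV$ at
$\hat x$, because the second derivatives of $\Phi$ enter that Hessian
multiplied by $P\hat z+s=0$.

\section{Example: The Role of Surjectivity}\label{sec:example}

Assumption \ref{as:onto} enters only in the construction of $\gamma^\star$,
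but it cannot be omitted. Take $n=p=1$ and
\[
f(x)=-\sinh x\cosh x,\qquad\Phi(x)=h(x)=\tanh x .
\]
The origin is hyperbolic and globally asymptotically stable. Assumptions
\ref{as:eig} and \ref{as:span} hold with $\Lambda=-1$ and $C=1$. The principal
eigenfunction $\Phi$ is injective, with range $(-1,1)$.

Let $\Sigma=R=Q=1$, $\mu=0$, and $y\equiv k$ with $k>1$, and fix
$t\in(0,T]$. Since $|h|<1$, every path satisfies
$2\cJ_t[\gamma]\ge(k-1)^2t$. In \eqref{odes}, $P$ does not depend on $k$, and
$s=k\sigma$, where $\dot\sigma=(1-P)\sigma-1$ and $\sigma(0)=0$. Therefore
\[
2\cV_\Phi(0,t)=2r(t)=k^2\Big(t-\int_0^t\sigma^2d\tau\Big).
\]
The integral is independent of $k$, and it is positive because
$\dot\sigma(0)=-1$. Hence $\cV(0,t)>\cV_\Phi(0,t)$ for all large $k$, although
$\cV_\Phi$ is a smooth solution of \eqref{HJ} with the correct initial value.
Substitution into the HJ equation alone therefore does not identify the value
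function.

\section{Conclusion}

When the Koopman eigenfunctions form a diffeomorphism of $\mR^n$ and span the
output map, the KBK value function is, up to a factor and an additive
constant, the squared distance from the origin to an affine space of paths.
The single identity \eqref{key} locates the nearest path and produces the
positive definite Riccati solution along with it. If the eigenfunction map has
an invertible Jacobian but is not a bijection, the quadratic expression still
solves the HJ equation and bounds the value function from below, and the bound
can be strict.

\end{document}
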